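\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fej}{\mathcal{K}}

\begin{document}
\title{The Price of Non-Negativity in Pseudo-Markov Models for Optimal Control of Semi-Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal quadratic control of a semi-Markov jump linear system can be approached by replacing each holding-time density with the impulse response of a finite-order linear system. Jafari and Savla proposed to lower the order by allowing negative transition rates while keeping the density non-negative. We show that this remaining sign constraint has an exponential worst-case cost.

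We consider time-invariant plants of dimension $n$ on a finite horizon, with no terminal cost. The weights, the input matrices and the symmetric parts of the state matrices are bounded, but the oscillation frequencies are not. Holding times have a bounded density near zero and exceed the horizon with probability bounded below. Controllers may use the time since the last jump. For $n\geq3$ and small $\varepsilon$, the worst-case model order needed to come within $\varepsilon$ of the optimal cost is infinite for phase-type models. It lies between $(c/\varepsilon)^{(n-4)/8}$ and $(C/\varepsilon)^{(n+8)/8}$ for non-negative matrix-exponential models, and is at most $\mathrm{poly}(n)/\varepsilon$ if the density may change sign.

We also show that non-negativity cannot always be restored cheaply after fitting. For each fixed integer $a\geq1$ and large odd $N$, some density has a signed approximation of order $N$ with $L^1$ error at most $N^{-a}$, while every non-negative model of order $N^a$ has error at least $c_a(\log N)^{-a}$.
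\end{abstract}

\section{Introduction}

Component failures, load changes and scheduled reconfigurations are commonly described by linear models that switch at random times. When the time spent in a mode is not exponentially distributed, the result is a \emph{semi-Markov jump linear system} (S-MJLS). A standard way to recover the tools of Markov jump systems is to replace each holding time by a \emph{phase-type} (PH) distribution. The number of coupled matrix equations to be solved then grows with the order of the PH models.

Jafari and Savla \cite{JS} developed this approach for finite-horizon quadratic control. They observed that their gains depend on a model only through its density. They therefore replaced PH models by \emph{matrix-exponential} (ME) models, whose transition rates may be negative. They retained the requirement that the density be non-negative, and enforced it by a local modification followed by a first-order filter. This raises two questions. How far can ME models reduce the order needed for a given control performance? And how much of the remaining order is due to the non-negativity requirement?

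The cost of non-negative \emph{rates} is well studied. A PH law of order $N$ has squared coefficient of variation at least $1/N$ \cite{AS}. ME laws achieve $O(N^{-2})$, as observed numerically in \cite{HHT} and proved by Battagliola and Peralta \cite{BP1,BP2}. Deciding the minimal order of a positive realization is computationally hard \cite{Liu}. Less is known about the cost of a non-negative \emph{density}. Sufficient conditions for non-negativity of an impulse response are studied in \cite{GR}, and a related question for polynomial approximation is raised in \cite{LMZ}. For S-MJLSs, de Saporta and Costa \cite{SC} bound the effect of perturbed jump times on filtering Riccati equations, with constants that depend on the norms of the state matrices. We are not aware of an earlier lower bound on the order of ME models in terms of control performance.

This paper makes three contributions. First, we prove that non-negative models suffer from a curse of dimensionality, even when they are tuned to the plant and the initial state. The examples have two modes, one jump, and oscillation frequencies that grow exponentially with the dimension. Second, for the class of systems in Section~\ref{sec:ps}, we construct ME models that attain the lower bound up to an additive constant in the exponent and a constant factor in the base. We also construct sign-changing models of polynomial order with the same performance guarantee. The exponential growth is thus caused by non-negativity alone. Third, we show that no procedure can make every fitted model non-negative with a polynomial increase in order and a comparable $L^1$ error.

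Section~\ref{sec:pre} collects notation and auxiliary results, and Section~\ref{sec:ps} formulates the problem. Lower and upper bounds are given in Sections~\ref{sec:low} and~\ref{sec:up}. Section~\ref{sec:fit} treats density fitting, and Section~\ref{sec:con} concludes. Longer proofs are deferred to the Appendix.

\section{Preliminaries and Notations}\label{sec:pre}

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $\|f\|_p$ for the $L^p$ norm, and $|E|$ for the Lebesgue measure of a set. For a distribution function $F$, we put $\bar F=1-F$. An \emph{exponential polynomial of order $N$} is a function $g(t)=\alpha^\top e^{\Pi t}\eta$, with $\Pi\in\mathbb{R}^{N\times N}$ and $\alpha,\eta\in\mathbb{R}^N$. The realization need not be minimal.

\begin{defn}
A \emph{signed model} is an exponential polynomial $g$ with $\Pi$ Hurwitz and $\int_0^\infty g=1$. We write $G(t)=\int_0^tg$. The model is
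\begin{enumerate}[(i)]
\item \emph{non-negative on the horizon} if $g\geq0$ on $[0,1]$ and $\bar G(1)>0$;
\item an \emph{ME model} if $g\geq0$ on $[0,\infty)$;
\item a \emph{PH model} of order $N$ if $g$ is the density of the absorption time of a Markov chain with $N$ transient states.
\end{enumerate}
\end{defn}

Clearly (iii) implies (ii), and (ii) implies (i) because $g$ is analytic. Every signed model has a pseudo-Markov realization of no larger order \cite[Lemma~7]{JS}.

\begin{lemma}[Steepest increase \cite{Yao}; see also \cite{HHHT}]\label{lem:yao}
If $g$ is a PH density of order $N$, then $g(t)/t^{N-1}$ is non-increasing for $t>0$.
\end{lemma}

\begin{lemma}\label{lem:hankel}
Let $g$ be an exponential polynomial of order $N$.
\begin{enumerate}[(i)]
\item For $a<t<b$, we have $\min\{t-a,b-t\}\,|g(t)|\leq N\int_a^b|g|$.
\item With $\Delta(t)=\min\{t,1-t\}$,
\[
\sum_{\ell\in\mathbb{Z}}\Big|\int_0^1\Delta(t)g(t)e^{2\pi\ii\ell t}dt\Big|\leq N\int_0^1|g|.
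\]
\end{enumerate}
\end{lemma}

\emph{Proof}: See the Appendix.

Part (i) is a Nikolskii-type inequality of a known kind; see \cite[Theorem~7.1]{Erd} for an $L^2$ version. We obtain both parts from a standard trace-norm argument for Hankel operators \cite{Peller}. The next lemma records classical facts about Riesz products \cite{Zyg}.

\begin{lemma}\label{lem:riesz}
Let $\omega_j=4\pi3^j$ for $j=1,\ldots,d$, and define
\[
S(t)=\frac1{\sqrt d}\sum_{j=1}^d\cos\omega_jt,\qquad
R_z(t)=\prod_{j=1}^d\Big(1+\frac{z}{\sqrt d}\cos\omega_jt\Big),\quad z\in\mathbb{C}.
\]
\begin{enumerate}[(i)]
\item $R_z(t)=\sum_{\mathbf{a}\in\{-1,0,1\}^d}\big(z/(2\sqrt d)\big)^{\|\mathbf{a}\|_1}e^{\ii(\mathbf{a}^\top\omega)t}$, and these $3^d$ frequencies are distinct. Moreover, $\int_0^1R_z=1$ and $\int_0^1SR_z=z/2$.
\item $\int_0^1e^{\lambda S}\leq e^{\lambda^2/2}$ for real $\lambda$. Hence $|\{t\in[0,1]:|S(t)|>\lambda\}|\leq2e^{-\lambda^2/2}$ for $\lambda>0$.
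\end{enumerate}
\end{lemma}

\emph{Proof}: Part (i) follows by expanding the product, since balanced ternary expansions are unique. For (ii), apply $e^{\mu x}\leq\cosh\mu+x\sinh\mu$, valid for $|x|\leq1$, with $\mu=\lambda/\sqrt d$. By (i), the integral is at most $(\cosh\mu)^d\leq e^{\lambda^2/2}$. Markov's inequality gives the tail bound. $\hfill\blacksquare$

\section{Problem Statement}\label{sec:ps}

Consider the S-MJLS and cost
\begin{equation}\label{eq:plant}
\dot x=A_{r(t)}x+B_{r(t)}u,\qquad
J=\mathbb{E}\int_0^1\big(x^\top Q_{r(t)}x+|u|^2\big)dt,
\end{equation}
where $x(t)\in\mathbb{R}^n$, $Q_i\succeq0$, and all matrices are constant. The horizon and the input weights have been normalized. The semi-Markov process $r(t)$ has finitely many modes, transition probabilities $p_{ij}$ and conditional holding-time distributions $F_{ij}$. It enters its initial mode at time $0$. We put $\bar F_i=1-\sum_jp_{ij}F_{ij}$, and an absorbing mode has $p_{ij}=0$ for all $j$. The controller observes the past of $x$ and $r$, and $J^*$ denotes the optimal cost.

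For $\kappa\geq2$, let $\mathcal{S}(n,\kappa)$ be the class of systems \eqref{eq:plant} such that
\begin{itemize}
\item[(A1)] $\|A_i+A_i^\top\|$, $\|B_i\|$ and $\|Q_i\|$ are at most $\kappa$;
\item[(A2)] $F_{ij}(1)\leq1-1/\kappa$, and the restriction of $F_{ij}$ to $[0,1/\kappa)$ has a density bounded by $\kappa$.
\end{itemize}
The skew-symmetric part of $A_i$ is unrestricted. Exponential laws, and Weibull and gamma laws with shape at least one, satisfy (A2) for large enough $\kappa$. Throughout, $c$ and $C$ denote positive constants that depend at most on $\kappa$ and may change from line to line.

Given distribution functions $G=(G_{ij})$, possibly signed, and symmetric matrix functions $P=(P_j)$ on $[0,1]$, define for a remaining time $T\in[0,1]$
\begin{equation}\label{eq:sojourn}
\mathcal{J}^{G,P}_{i,T}(x_0,u)=\int_0^T\bar G_i\,\big(x^\top Q_ix+|u|^2\big)dt
+\sum_jp_{ij}\int_{[0,T]}x^\top P_j(T-t)\,x\;dG_{ij}(t).
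\end{equation}
Here $\dot x=A_ix+B_iu$, $x(0)=x_0$ and $u\in L^2[0,T]$. By dynamic programming at the jump times, the optimal cost matrices $P^*_i(T)$ of the true system solve
\begin{equation}\label{eq:bellman}
x_0^\top P_i(T)x_0=\min_u\mathcal{J}^{G,P}_{i,T}(x_0,u)
\end{equation}
with $G=F$.

\begin{defn}
Signed models $(g_{ij})$ \emph{admit a design} if \eqref{eq:bellman} has a continuous solution $P$ for which the forms $u\mapsto\mathcal{J}^{G,P}_{i,T}(0,u)$ are coercive, uniformly in $i$ and $T$. Upon entering a mode, the \emph{designed controller} applies the minimizer in \eqref{eq:bellman} until the next jump. Its cost on the true system is denoted by $J_g$.
\end{defn}

There is at most one design. Indeed, coercivity bounds the minimizers, so the difference of two solutions at $T$ is bounded by a constant times its integral over $[0,T]$, and Gronwall's inequality applies.

\begin{defn}
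$N_{\rm PH}(n,\varepsilon)$ is the least $N$ such that every system in $\mathcal{S}(n,\kappa)$ has PH models of order $N$ admitting a design with $J_g-J^*\leq\varepsilon$, for every initial mode and every $|x_0|=1$. It is $\infty$ if there is no such $N$. The orders $N_{\rm ME}$ and $N_\pm$ are defined in the same way for ME models and signed models.
\end{defn}

The models may depend on the plant and need not resemble the true laws. A lower bound therefore applies to every fitting method.

\begin{remark}\label{rem:same}
Suppose the system starts in mode $1$ and can only jump to an absorbing mode $2$. Then the designed input in mode $1$ is $u=-B_1^\top Xx/\bar G$, where
\[
-\dot X=A_1^\top X+XA_1+\bar GQ_1+g\,P_2^*(1-t)-XB_1B_1^\top X/\bar G,\qquad X(1)=0.
\]
This is the controller of \cite[Theorem~2]{JS}, with $X$ equal to the probability-weighted sum of the co-state matrices of the phases. Our control lower bounds use only such systems. For general systems, the design above also uses the time since the last jump, which the gains in \cite{JS} do not.
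\end{remark}

\section{Lower Bounds for Non-Negative Models}\label{sec:low}

\subsection{A Bank of Oscillators with One Jump}

Let $\omega_1,\ldots,\omega_d$ be positive integer multiples of $4\pi$. Let $\Omega$ be block diagonal, with blocks $\omega_j\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and possibly some zero blocks, so that $e^{\Omega/2}=I$. For $\beta\geq1$ and $q\in\mathbb{R}^n$, set
\begin{equation}\label{eq:bank}
(A_1,B_1,Q_1)=(\Omega,\beta I,0),\qquad(A_2,B_2,Q_2)=(0,0,qq^\top).
\end{equation}
The system starts in mode $1$, and mode $2$ is absorbing. The true holding time equals $1/2$ or $2$, each with probability $1/2$. If $|q|\leq1$, the system belongs to $\mathcal{S}(n,\kappa)$ for every $\kappa\geq\max\{2,\beta\}$.

In mode $1$, put $z=e^{-\Omega t}x$, $v=e^{-\Omega t}u$, $q(t)=e^{-\Omega t}q$ and $y(t)=q(t)^\top z(t)$. Then $\dot z=\beta v$, and the true cost is
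\begin{equation}\label{eq:true}
J=\int_0^{1/2}|v|^2dt+\frac12\int_{1/2}^1|v|^2dt+\frac14y(1/2)^2.
\end{equation}

\begin{lemma}\label{lem:resid}
Let $g$ be a model of order $N$ that is non-negative on the horizon. For $t\in[0,1)$, let $\nu_t$ be the measure on $(t,1)$ with density $(1-s)g(s)/\bar G(t)$.
\begin{enumerate}[(i)]
\item The mass of $\nu_t$ is at most $1-t$, and the designed input satisfies
\begin{equation}\label{eq:stat}
v(t)=-\beta\int y(s)q(s)\,\nu_t(ds).
\end{equation}
Moreover, $|z(t)|$ is non-increasing.
\item If measurable sets $U,E\subset[0,1]$ are at distance at least $\rho\in(0,1]$, then
\[
\int_U\nu_t(E)\,dt\leq N|E|\log(1/\rho).
\]
\end{enumerate}
\end{lemma}

\emph{Proof}: See the Appendix.

By \eqref{eq:stat}, the designed input is an average of the rotating vectors $q(s)$. To reproduce the optimal input, a non-negative model must put substantial mass on the times at which most oscillators are nearly in phase. Such times are exponentially rare, and part (ii) converts their rarity into a bound on the order.

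\subsection{Dependence of the Order on Dimension and Accuracy}

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ such that, for all $\kappa\geq2$, $n\geq3$ and $0<\varepsilon\leq c$,
\[
N_{\rm PH}(n,\varepsilon)=\infty,\qquad N_{\rm ME}(n,\varepsilon)\geq(c/\varepsilon)^{(n-4)/8}.
\]
The second bound also holds for models that are only non-negative on the horizon.
\end{theorem}

\emph{Proof}: See the Appendix.

The obstruction is not confined to high accuracy. A non-negative model of subexponential order can be almost no better than applying no input.

\begin{theorem}\label{thm:ratio}
For every $n\geq2$ and $\beta\geq1$, there are a system \eqref{eq:bank} with $|q|=1$ and a unit initial state with the following properties. The zero input costs $1/4$, and $J^*=2/(\beta^2+8)$. Every model of order $N$ that is non-negative on the horizon gives
\[
J_g\geq\frac14\Big(1-C\beta^2\sqrt{\frac{\log(nN)}{n}}\Big),
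\]
where $C$ is an absolute constant.
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{remark}
The atoms of the true law are not essential. For $|q|,|x_0|\leq1$, Lemma~\ref{lem:resid} gives $|v|\leq\beta$ for every model that is non-negative on the horizon. For a fixed plant, the functions $y$ are therefore uniformly Lipschitz. Spreading the two atoms into sufficiently narrow smooth peaks changes all the costs $J_g$ by a uniformly small amount, and increases $J^*$ by at most a small amount.
\end{remark}

\section{Construction of ME Models and Signed Models}\label{sec:up}

Fix a mode $i$. Bring $(A_i-A_i^\top)/2$ to real normal form and round its frequencies to the nearest integers. This gives a real skew-symmetric matrix $\Omega_i$ with eigenvalues in $\ii\mathbb{Z}$ and $\|A_i-\Omega_i\|\leq(\kappa+1)/2$. Integrals and norms of kernels are taken over $[-\pi,\pi]$ unless indicated otherwise.

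\begin{defn}
A real trigonometric polynomial $k$ of period $2\pi$ with $\int k=1$ is a \emph{$\delta$-kernel} for $\Omega$ if
\begin{itemize}
\item[(K1)] $\int|k(s)|\,|s|^{1/2}ds\leq\delta$;
\item[(K2)] $\|\int k(s)e^{-\Omega s}We^{\Omega s}ds-W\|\leq\delta\|W\|$ for every real matrix $W$;
\item[(K3)] $\int_Ie^{-\kappa s}k(s)ds\leq1+1/(2\kappa)$ for every interval $I\subset[-1,1]$;
\item[(K4)] the coefficients $\hat k(\ell)=\int k(s)e^{-\ii\ell s}ds$ satisfy $|\hat k(\ell)|\leq1$ for all $\ell\in\mathbb{Z}$.
\end{itemize}
\end{defn}

Given a $\delta$-kernel $k_i$ for $\Omega_i$, define
\begin{equation}\label{eq:model}
g^0_{ij}(t)=\int_{[0,1]}e^{-\kappa(t-\tau)}k_i(t-\tau)\,dF_{ij}(\tau),\qquad
g_{ij}(t)=g^0_{ij}(t)+\Big(1-\int_0^\infty g^0_{ij}\Big)\lambda e^{-\lambda t},
\end{equation}
where $\lambda>0$ is so small that the last term has modulus at most $\delta$. Then $g_{ij}$ is a signed model, and its order exceeds the number of frequencies of $k_i$ by at most one.

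\begin{prop}\label{prop:design}
Consider a system in $\mathcal{S}(n,\kappa)$ and $\delta$-kernels with $\|k_i\|_1\leq\Lambda$. If $\delta\Lambda^{2\kappa}\leq c$, then the models \eqref{eq:model} admit a design, and
\[
J_g-J^*\leq C\delta^2\Lambda^{4\kappa}|x_0|^2.
\]
If every jump leads to an absorbing mode, then $\Lambda$ can be replaced by $1$ in the smallness condition and in the bound. If the kernels are non-negative, then the models are ME models.
\end{prop}

\emph{Proof}: See the Appendix.

\begin{lemma}\label{lem:kernels}
Let $\Omega\in\mathbb{R}^{n\times n}$ be skew-symmetric with eigenvalues in $\ii\mathbb{Z}$, and let $0<\delta\leq c$. Then $\Omega$ has
\begin{enumerate}[(i)]
\item a non-negative $\delta$-kernel with at most $(C/\delta)^{2+n/4}$ frequencies;
\item a $\delta$-kernel with $\|k\|_1\leq Cn$ and at most $Cn^4/\delta^2$ frequencies.
\end{enumerate}
\end{lemma}

\emph{Proof}: See the Appendix.

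\begin{theorem}\label{thm:up}
For all $\kappa\geq2$, $n\geq1$ and $0<\varepsilon\leq1$,
\[
N_{\rm ME}(n,\varepsilon)\leq(C/\varepsilon)^{(n+8)/8},\qquad N_\pm(n,\varepsilon)\leq Cn^{4\kappa+4}/\varepsilon.
\]
For systems in $\mathcal{S}(n,\kappa)$ in which every jump leads to an absorbing mode, signed models of order $Cn^4/\varepsilon$ suffice.
\end{theorem}

\emph{Proof}: Apply Proposition~\ref{prop:design}. For the first bound, use Lemma~\ref{lem:kernels}(i) with $\Lambda=1$ and $\delta=c\sqrt\varepsilon$. For the second, use Lemma~\ref{lem:kernels}(ii) with $\Lambda=Cn$ and $\delta=c\sqrt\varepsilon\,n^{-2\kappa}$. For the last statement, use Lemma~\ref{lem:kernels}(ii) with $\delta=c\sqrt\varepsilon$. $\hfill\blacksquare$

For fixed $n\geq5$, Theorems~\ref{thm:low} and~\ref{thm:up} place the worst-case suboptimality of the best ME models of order $N$ between $cN^{-8/(n-4)}$ and $CN^{-8/(n+8)}$ for large $N$. Signed models achieve $O(1/N)$ in every dimension.

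\begin{example}
Take $\beta^2=792$ in Theorem~\ref{thm:ratio}, so that $J^*=1/400$. Every PH or ME model of order at most $2^{cn}/n$ gives $J_g\geq99J^*$. By Theorem~\ref{thm:up}, a signed model of order $O(n^4)$, inserted in the same Riccati equation of Remark~\ref{rem:same}, gives $J_g\leq1.01J^*$. $\hfill\square$
\end{example}

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item High frequencies are necessary in Section~\ref{sec:low}. If all $\|A_i\|\leq\bar\omega$ with $\bar\omega\geq1$, then the non-negative kernel \eqref{eq:poskernel} has degree at most $C(\varepsilon^{-1}+n\bar\omega\varepsilon^{-1/4})$. The exponentially large frequencies of Theorem~\ref{thm:ratio} take only $O(n)$ bits each to specify.
\item The non-negative kernel is a variant of the Bochner--Fej\'er kernel \cite{Bes}. Damping a periodic kernel to obtain an ME density is the device used in \cite{HHT,BP1,BP2}. Signed exponential sums adapted to a spectrum are used for Laplace inversion in \cite{DP}. Quadratic dependence of the loss on the model error is familiar from certainty-equivalent control \cite{MTR}.
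\item The lower bounds have an analogue in Banach space theory: operators of bounded norm on $L^1$ that fix $n$ independent signs must have rank exponential in $n$ \cite{FJS}. We do not use that result.
\end{enumerate}
\end{remark}

\section{The Cost of Restoring Non-Negativity}\label{sec:fit}

The procedure in \cite{JS} first fits a signed model to a density, without reference to the plant, and then removes its negative part at the price of one additional state. The following theorem limits every procedure of this kind.

\begin{theorem}\label{thm:fit}
Let $d$ be an integer and $1\leq M\leq\sqrt d/4$. There are a signed model $h$ of order $2d+1$ and a PH density $f$, with $\|f-h\|_1\leq3e^{-M^2/2}$, such that the following holds. Let $1\leq m\leq16M^2$ be an integer, and let $g$ be an exponential polynomial of order $N$ with $g\geq0$ on $[0,1]$. Then
\begin{equation}\label{eq:fit}
N+2d+1\leq\Big(\frac{\sqrt d}{2M}\Big)^{m+1}
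\quad\Longrightarrow\quad
\int_0^1|g-h|\geq\frac1{33}\Big(\frac{\sqrt m}{16M}\Big)^m.
\end{equation}
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{example}\label{ex:poly}
Fix an integer $a\geq1$, and put $N_0=2d+1$, $M^2=2\log(3N_0^a)$ and $m=2a$. The signed model of order $N_0$ has $\|f-h\|_1\leq N_0^{-a}$. For large $d$, the condition in \eqref{eq:fit} holds for $N=N_0^a$. Hence every ME model of order $N_0^a$ satisfies
\[
\|f-g\|_1\geq c_a(\log N_0)^{-a},
\]
with $c_a>0$ depending only on $a$. A polynomially small error becomes at best polylogarithmically small, even after a polynomial increase in order. $\hfill\square$
\end{example}

\begin{example}
Let $d$ be a large multiple of $1000$, $M=\sqrt d/4$ and $m=d/1000$. The signed model of order $2d+1$ has error at most $3e^{-d/32}$. Every ME model of order at most $2^{d/1000}$ has error at least $e^{-d/200}/34$. Keeping the error within a constant factor thus requires an exponential increase in order. $\hfill\square$
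\end{example}

\begin{remark}
Propositions~1 and~2 of \cite{JS} concern a fixed smooth density and uniformly convergent approximations of sufficiently high order. Theorem~\ref{thm:fit} does not contradict them. It shows that they have no efficient counterpart in terms of the order and the $L^1$ error of the fit alone.
\end{remark}

\section{Conclusion}\label{sec:con}

For the class $\mathcal{S}(n,\kappa)$ and a small fixed accuracy, allowing negative transition rates reduces the worst-case model order from infinite to exponential in the plant dimension. No choice of ME models improves on this. Allowing the density itself to change sign reduces the order to polynomial, and the design equations remain well posed for the models constructed here.

We have not determined the best power of $n$ for signed models, or whether the gap in Example~\ref{ex:poly} can be widened to a constant error. Extending the upper bounds to terminal costs and time-varying plants also remains open.

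\section*{Appendix}

\emph{Proof of Lemma~\ref{lem:hankel}}: An affine change of time preserves the order, so it suffices to treat the interval $[0,1]$. The integral operator on $L^2[0,1/2]$ with kernel $g(s+\tau)=\alpha^\top e^{\Pi s}e^{\Pi\tau}\eta$ is symmetric and has rank at most $N$. By Schur's test, its norm is at most $\int_0^1|g|$. Hence
\[
g(s+\tau)=\sum_{j}\lambda_ju_j(s)u_j(\tau),\qquad\sum_j|\lambda_j|\leq N\int_0^1|g|,
\]
where the $u_j$ are continuous and orthonormal on $[0,1/2]$. Extend them by zero and integrate over the segment $s+\tau=t$. This gives
\[
\Delta(t)g(t)=\sum_j\lambda_j(u_j*u_j)(t),\qquad0\leq t\leq1.
\]
The Cauchy--Schwarz inequality gives $|u_j*u_j|\leq1$, which proves (i). The Fourier coefficients of $u_j*u_j$ on $[0,1]$ are the squares of those of $u_j$. By Parseval's identity their moduli sum to one, which proves (ii). $\hfill\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:resid}}: The mass bound follows from $\int_t^1g\leq\bar G(t)$. Since $P^*_2(T)=Tqq^\top$, the design minimizes the coercive functional
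\[
\int_0^1\bar G|v|^2dt+\int_0^1(1-s)y(s)^2g(s)\,ds.
\]
Setting its first variation to zero gives \eqref{eq:stat}. Multiply \eqref{eq:stat} by $\bar G(t)z(t)^\top$, substitute $q(s)^\top z(t)=y(s)-\beta q(s)^\top\int_t^sv$, and use \eqref{eq:stat} again. The result is
\[
\bar G(t)z(t)^\top v(t)=-\beta\int_t^1\big((1-s)y^2g+\bar G|v|^2\big)ds\leq0,
\]
so $|z|$ is non-increasing.

By Lemma~\ref{lem:hankel}(i) on $[t,1]$, the density of $\nu_t$ at $s$ is at most
\[
\frac{N(1-s)}{\min\{s-t,1-s\}}\leq\frac{N}{s-t}.
\]
For $s\in E$, its integral over $t\in U\cap[0,s)$ is at most $N\log(1/\rho)$. Integrating over $E$ proves (ii). $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:low}}: We use \eqref{eq:bank} with $\beta=1$ and $2d+1\leq n$. The first coordinate corresponds to a zero block of $\Omega$, and the next $2d$ to the oscillators. Any further coordinates play no role and are omitted. Let $\mathbf{e}=d^{-1/2}(1,0,\ldots,1,0)\in\mathbb{R}^{2d}$, and set
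\[
x_0=(1,0),\qquad q=\tfrac12(1,\mathbf{e}),\qquad\xi=(1,-\mathbf{e}).
\]
Then $|q|^2=1/2$, $|\xi|^2=2$, and
\[
x_0^\top q(s)=\frac12,\qquad\xi^\top q(s)=\phi(s):=\frac1d\sum_{j=1}^d\sin^2(\omega_js/2).
\]
Let $g$ have order $N$ and be non-negative on the horizon. Suppose that $J_g-J^*\leq\varepsilon$, and put $a=(400\varepsilon)^{1/4}$. We may assume $a\leq1/2000$.

\emph{Step 1: the model must concentrate.} By \eqref{eq:stat}, $|v(t)|\leq(1-t)|q|\max|y|$. Hence $|y(s)-1/2|\leq\max|y|/4$, which implies $1/3\leq y\leq2/3$.

Minimizing \eqref{eq:true} gives the optimal input $v^*=-(2/17)q$ on $[0,1/2)$. There, $x_0^\top v^*=-1/17$ and $\xi^\top v^*=0$. Since $J$ is quadratic,
\[
\int_0^{1/2}|v-v^*|^2dt\leq J_g-J^*\leq\varepsilon.
\]
Thus $|v-v^*|^2\leq8\varepsilon$ on $[0,1/2]$, outside a set of measure at most $1/8$. The function $\phi\leq1$ has mean $1/2$ on $[0,1/2]$, so $\phi\geq1/4$ on a subset of measure at least $1/6$. Both conditions therefore hold on a set $U\subset[0,1/2)$ with $|U|\geq1/24$. For $t\in U$, \eqref{eq:stat} gives
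\[
\int y\,d\nu_t=-2x_0^\top v(t)\geq\frac2{17}-2\sqrt{8\varepsilon}\geq\frac1{10},\qquad
\int\phi y\,d\nu_t=-\xi^\top v(t)\leq4\sqrt\varepsilon.
\]
Let $E=\{s\in[0,1]:\phi(s)\leq4a^2\}$, and note that $4a^2=80\sqrt\varepsilon$. Markov's inequality for the non-negative measure $y\,d\nu_t$, together with $y\leq1$, yields
\begin{equation}\label{eq:conc}
\nu_t(E)\geq1/20\qquad\text{for all }t\in U.
\end{equation}

\emph{Step 2: ME models.} Take $d=\lfloor(n-1)/2\rfloor$, $K=\lfloor1/a\rfloor$ and $\omega_j=4\pi K^{j-1}$. For $s$ uniform on $[0,1]$, the first $d$ base-$K$ digits $\ell_1,\ldots,\ell_d$ of the fractional part of $2s$ are independent and uniform. Put $b_j=\min\{\ell_j,K-1-\ell_j\}$. Since $|\sin\pi x|\geq2\,\mathrm{dist}(x,\mathbb{Z})$,
\[
\sin^2(\omega_js/2)\geq4b_j^2/K^2.
\]
On $E$ we have $\phi\leq4/K^2$, and so $\sum_jb_j\leq\sum_jb_j^2\leq d$. There are $\binom{2d}{d}\leq4^d$ non-negative integer vectors with sum at most $d$. Each arises from at most $2^d$ digit strings. Hence $|E|\leq(8/K)^d$.

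The function $\phi$ has Lipschitz constant at most $\omega_d/2$, and its values on $U$ and $E$ differ by at least $1/8$. The two sets are thus at distance at least $1/(4\omega_d)\geq K^{-d-1}$. By \eqref{eq:conc} and Lemma~\ref{lem:resid}(ii),
\[
\frac1{480}\leq N\Big(\frac8K\Big)^d(d+1)\log K\leq16N\Big(\frac{16}K\Big)^{d-1}.
\]
For $d\geq2$, this gives $N\geq(c/\varepsilon)^{(d-1)/4}$ with an absolute $c$. For $d=1$ that inequality is trivial. Since $d-1\geq(n-4)/2$, the bound follows.

\emph{Step 3: PH models.} Given $N$, take $d=1$ and $\omega_1=96\pi N$. Then $\phi(s)=\sin^2(\pi s/L)$ with $L=1/(48N)$. Points of $E$ are within $aL$ of $L\mathbb{Z}$, and points of $U$ are at distance at least $L/6$ from it. Suppose that $g$ is a PH model of order $N$, and choose $t\in U$ with $t\geq1/48$.

If $I_j=[jL-aL,\,jL+aL]$ meets $(t,1)$, then $I'_j=[jL-L/6,\,jL-L/12]$ is contained in $[t,1]$. For $s\in I_j$ and $s'\in I_j'$, we have $1\leq s/s'\leq1+48L=1+1/N$. Lemma~\ref{lem:yao} gives $g(s)\leq e\,g(s')$, and hence $\int_{I_j}g\leq24ea\int_{I_j'}g$. The intervals $I_j'$ are disjoint, so $\nu_t(E)\leq24ea<1/20$. This contradicts \eqref{eq:conc}. Thus no finite $N$ suffices for all systems in the class. $\hfill\blacksquare$

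\medskip
\emph{Proof of Theorem~\ref{thm:ratio}}: Take $d=\lfloor n/2\rfloor$, $\omega_j=4\pi3^j$ and $q=x_0=\mathbf{e}$, with $\mathbf{e}$ as in the preceding proof. If $n$ is odd, add an idle coordinate. By \eqref{eq:true}, the zero input costs $1/4$, and
\[
J^*=\min_{\theta\in\mathbb{R}}\Big\{\frac{2\theta^2}{\beta^2}+\frac{(1-\theta)^2}4\Big\}=\frac2{\beta^2+8}.
\]
Let $\chi(s)=q^\top q(s)=S(s)/\sqrt d$. Lemma~\ref{lem:resid}(i) gives $|y|\leq1$. Since $y(1/2)=q^\top z(1/2)$, it also gives
\[
|1-y(1/2)|\leq\beta^2\int_0^1\!\!\int|\chi|\,d\nu_t\,dt.
\]
Put $\gamma^2=4\log(nN)/d$. The claim is trivial if $\gamma>1$, so assume $\gamma\leq1$. The subsets $U=\{|\chi|\leq\gamma\}$ and $E=\{|\chi|\geq2\gamma\}$ of $[0,1]$ are at distance at least $\gamma/\omega_d$. By Lemma~\ref{lem:riesz}(ii), both $E$ and $[0,1]\setminus U$ have measure at most $2(nN)^{-2}$. By Lemma~\ref{lem:resid}(ii), the double integral is therefore at most
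\[
2\gamma+2(nN)^{-2}\big(1+N\log(\omega_d/\gamma)\big)\leq2\gamma+C/n\leq C\gamma.
\]
Finally, $J_g\geq y(1/2)^2/4\geq(1-2|1-y(1/2)|)/4$. $\hfill\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{prop:design}}: All implied constants depend only on $\kappa$. By (A1), every trajectory satisfies $|x(t)|\leq C(|x_0|+\|u\|_2)$ on the horizon. Comparison with the zero input gives $0\preceq P_i^*\preceq CI$. For $T\leq T'$, extending an optimal input by zero gives
\[
0\preceq P^*_i(T')-P^*_i(T)\preceq C(T'-T)I.
\]
Thus $P_i^*$ is $C$-Lipschitz, and $P_i^*(0)=0$.

\emph{Step 1: properties of the models.} We drop the indices. Let $\psi$ be bounded and measurable on $\mathbb{R}$, and vanish on $(1,\infty)$. Then
\[
\int_0^1\psi g^0=\int_{[0,1]}\int e^{-\kappa s}k(s)\psi(\tau+s)\mathbf{1}_{\{\tau+s\geq0\}}\,ds\,dF(\tau).
\]
We have $|e^{-\kappa s}-1|\leq C|s|$, and (A2) gives $F(|s|)\leq\kappa|s|$. By (K1), we may thus remove the exponential and the indicator at a small cost:
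\begin{equation}\label{eq:conv}
\int_0^1\psi g=\int_{[0,1]}\int k(s)\psi(\tau+s)\,ds\,dF(\tau)+O(\delta\|\psi\|_\infty).
\end{equation}
Take $\psi=\mathbf{1}_{(-\infty,t]}$ with $t\in[0,1]$. For fixed $\tau$ and $s$, the function $t\mapsto\mathbf{1}_{\{\tau+s\leq t\}}-\mathbf{1}_{\{\tau\leq t\}}$ has $L^2$ norm at most $|s|^{1/2}$. Minkowski's inequality and (K1) give
\begin{equation}\label{eq:cdf}
\|G-F\|_{L^2[0,1]}\leq C\delta.
\end{equation}
By (K3) and (A2), for $\delta\leq1/(4\kappa)$ and $t\in[0,1]$,
\begin{equation}\label{eq:surv}
\bar G(t)\geq1-\Big(1-\frac1\kappa\Big)\Big(1+\frac1{2\kappa}\Big)-\delta\geq\frac1{4\kappa}.
\end{equation}

We next claim that, for $\sigma>0$,
\begin{equation}\label{eq:weight}
\int_0^1e^{-\sigma t}|g(t)|dt\leq C\big(\sigma^{-1/2}+\delta+\Lambda e^{-\sigma/(2\kappa)}\big).
\end{equation}
Split $F$ at $1/\kappa$. The part on $[0,1/\kappa)$ has a bounded density. By (K4) and Parseval's identity, its contribution to $g^0$ has $L^2[0,1]$ norm at most $C$, which accounts for the first term. For $\tau\geq1/\kappa$, the range $|s|>1/(2\kappa)$ contributes $O(\delta)$ by (K1). In the remaining range $\tau+s\geq1/(2\kappa)$, which gives the last term. The function $g-g^0$ contributes at most $\delta$.

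If $k\geq0$, then summing over periods gives
\[
\int_0^\infty g^0\leq F(1)\int_{-\pi}^\infty e^{-\kappa s}k(s)ds\leq\frac{(1-1/\kappa)(1+C\delta)}{1-e^{-2\pi\kappa}}<1
\]
for $\delta\leq c$. Hence $g$ is an ME model.

\emph{Step 2: one sojourn.} Fix $i$ and $T$. For $w=(x_0,u)$, put $\|w\|^2=|x_0|^2+\|u\|_2^2$, and let $x_w$ be the trajectory in mode $i$. The derivative of $z=e^{-\Omega_it}x_w$ has $L^2$ norm at most $C\|w\|$. Extend $z$ by its endpoint values outside $[0,T]$, and set $x_w=e^{\Omega_it}z$ there. Then
\[
x_w(\tau+s)=e^{\Omega_is}x_w(\tau)+O(|s|^{1/2}\|w\|).
\]
Extend $W(t)=P_j^*(T-t)$ by its endpoint values as well. It is Lipschitz and vanishes for $t\geq T$. Apply \eqref{eq:conv} to $\psi=x_w^\top Wx_{\tilde w}$. Using (K1) and then (K2), we obtain
\begin{equation}\label{eq:jump}
\Big|\int_{[0,T]}x_w^\top Wx_{\tilde w}\,d(G_{ij}-F_{ij})\Big|\leq C\delta\|w\|\|\tilde w\|.
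\end{equation}

For continuous symmetric $P$, put
\[
\gamma=\max_j\int_0^T\|(P_j-P_j^*)(T-t)\|\,|g_{ij}(t)|\,dt,
\]
where $j$ ranges over the successors of $i$, and $\gamma=0$ if there are none. Let $\mathfrak{a}$ and $\hat{\mathfrak{a}}$ be the symmetric bilinear forms of $\mathcal{J}^{F,P^*}_{i,T}$ and $\mathcal{J}^{G,P}_{i,T}$. By \eqref{eq:cdf} and \eqref{eq:jump},
\begin{equation}\label{eq:forms}
(\hat{\mathfrak{a}}-\mathfrak{a})(w,\tilde w)=\int_0^T(\bar G_i-\bar F_i)u^\top\tilde u\,dt+O\big((\delta+\gamma)\|w\|\|\tilde w\|\big).
\end{equation}
The state terms in $\mathfrak{a}(w,w)$ are non-negative. So if $\delta+\gamma\leq c$, then \eqref{eq:surv} and \eqref{eq:forms} give $\mathcal{J}^{G,P}_{i,T}(0,u)\geq\|u\|_2^2/(8\kappa)$. Both problems then have unique minimizers, $w^*=(x_0,u^*)$ for $\mathfrak{a}$ and $\hat w=(x_0,\hat u)$ for $\hat{\mathfrak{a}}$, and these are linear in $x_0$.

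Since $\bar F_i\geq1/\kappa$, comparison with $u=0$ gives $\|w^*\|\leq C|x_0|$. Stationarity of $w^*$ reads
\[
\bar F_i(t)u^*(t)=-B_i^\top\int_{(t,T]}e^{A_i^\top(\tau-t)}\Big[\bar F_i(\tau)Q_i\,d\tau+\sum_jp_{ij}P_j^*(T-\tau)\,dF_{ij}(\tau)\Big]x_{w^*}(\tau),
\]
so $\|u^*\|_\infty\leq C|x_0|$. By \eqref{eq:cdf} and \eqref{eq:forms}, it follows that
\begin{equation}\label{eq:key}
|(\hat{\mathfrak{a}}-\mathfrak{a})(w^*,\tilde w)|\leq C(\delta+\gamma)|x_0|\,\|\tilde w\|\qquad\text{for all }\tilde w.
\end{equation}
Let $w'=\hat w-w^*=(0,\hat u-u^*)$. Optimality gives $\hat{\mathfrak{a}}(\hat w,w')=\mathfrak{a}(w^*,w')=0$. Hence $\hat{\mathfrak{a}}(w',w')=-(\hat{\mathfrak{a}}-\mathfrak{a})(w^*,w')$, and coercivity and \eqref{eq:key} give $\|w'\|\leq C(\delta+\gamma)|x_0|$. In particular, $\|\hat w\|\leq C|x_0|$. The same orthogonality relations yield
\begin{align}
|\hat{\mathfrak{a}}(\hat w,\hat w)-\mathfrak{a}(w^*,w^*)|&=|(\hat{\mathfrak{a}}-\mathfrak{a})(w^*,\hat w)|\leq C_0(\delta+\gamma)|x_0|^2,\label{eq:value}\\
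\mathfrak{a}(\hat w,\hat w)-\mathfrak{a}(w^*,w^*)&=\mathfrak{a}(w',w')\leq C(\delta+\gamma)^2|x_0|^2,\label{eq:excess}
\end{align}
where $C_0$ depends only on $\kappa$.

If every jump leads to an absorbing mode, then \eqref{eq:bellman} forces $P_j=P_j^*$ for all successors $j$. Thus $\gamma=0$, and \eqref{eq:excess} completes the proof in that case.

\emph{Step 3: existence of the design.} Let $\mathcal{T}P$ be the family of matrices defined by the right side of \eqref{eq:bellman}. On continuous symmetric families, use the norm
\[
\|P\|_\sigma=\max_i\sup_Te^{-\sigma T}\|P_i(T)\|,\qquad\sigma=C_1+2\kappa\log\Lambda,
\]
and note that $\Lambda\geq1$. Let $\theta$ be the largest value of the left side of \eqref{eq:weight} over all models. By \eqref{eq:weight}, $\theta$ is smaller than any prescribed constant if $C_1$ is large and $\delta$ is small.

On the ball $\|P-P^*\|_\sigma\leq2C_0\delta$ we have $\gamma\leq2C_0\delta\theta e^\sigma\leq C\delta\Lambda^{2\kappa}$, so Step~2 applies. The minimizers are uniformly bounded and the data in \eqref{eq:sojourn} are continuous, so $\mathcal{T}P$ is continuous in $T$. For $P$ and $\tilde P$ in the ball, evaluating each functional at the minimizer of the other gives
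\[
\|\mathcal{T}P-\mathcal{T}\tilde P\|_\sigma\leq C\theta\|P-\tilde P\|_\sigma\leq\tfrac12\|P-\tilde P\|_\sigma.
\]
Also $\|\mathcal{T}P^*-P^*\|_\sigma\leq C_0\delta$ by \eqref{eq:value}. Thus $\mathcal{T}$ is a contraction of the ball into itself, and its fixed point is a design.

\emph{Step 4: the true cost.} Let $0=t_0<t_1<\cdots$ be the entry times of the true process, with $t_l=\infty$ after absorption. Run the designed controller, and let
\[
V_l=x(t_l)^\top P^*_{r(t_l)}(1-t_l)\,x(t_l)
\]
if $t_l\leq1$, and $V_l=0$ otherwise. Given the past at $t_l\leq1$, the expected value of the cost of the next sojourn plus $V_{l+1}$ is $\mathfrak{a}(\hat w,\hat w)$, while $V_l=\mathfrak{a}(w^*,w^*)$.

Step~2 gives $|x(t_l)|^2\leq C_2^l|x_0|^2$ on $\{t_l\leq1\}$, with $C_2$ depending only on $\kappa$. By (A2) and Markov's inequality, for every $\mu>0$,
\[
\mathbb{P}[t_l\leq1]\leq e^\mu\big(\kappa/\mu+e^{-\mu/\kappa}\big)^l.
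\]
Choose $\mu$ so that the bracket is at most $1/(2C_2)$. Then $\mathbb{E}V_l\to0$, and summing \eqref{eq:excess} over the sojourns gives
\[
J_g-J^*\leq C\delta^2\Lambda^{4\kappa}\sum_{l\geq0}C_2^l\,\mathbb{P}[t_l\leq1]\,|x_0|^2\leq C\delta^2\Lambda^{4\kappa}|x_0|^2,
\]
as claimed. $\hfill\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:kernels}}: We use the Fej\'er kernel
\[
\Fej_m(s)=\sum_{|\ell|<m}\Big(1-\frac{|\ell|}m\Big)e^{\ii\ell s}=\frac{\sin^2(ms/2)}{m\sin^2(s/2)}.
\]

(i) Let $\pm\ii\omega_1,\ldots,\pm\ii\omega_d$ be the nonzero eigenvalues of $\Omega$, so that $d\leq n/2$. Put $\omega_0=1$. For integers $m_j\geq2$, define
\begin{equation}\label{eq:poskernel}
k(s)=\frac1Z\prod_{j=0}^d\Fej_{m_j}(\omega_js)^2,
\end{equation}
where $Z$ makes $\int k=1$. We claim that, regardless of resonances among the $\omega_j$,
\begin{equation}\label{eq:phase}
\epsilon_j:=\int(1-\cos\omega_js)\,k(s)\,ds\leq96/m_j^2.
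\end{equation}
Write $m=m_j$. For $|\ell|<m$, the $\ell$-th coefficient of $\Fej_m^2$ is at least $m/48$. Indeed, at least $m/3$ integers lie within $m/4$ of $\ell/2$, and each contributes at least $1/16$ to the convolution of coefficients. So $(48/m)\Fej_m^2-\Fej_m$ has non-negative Fourier coefficients. The same is true of the product $H$ of the other factors in \eqref{eq:poskernel}, including $1/Z$. Since $(1-\cos s)\Fej_m(s)\leq2/m$, we get
\[
\epsilon_j\leq\frac2m\int\Fej_m(\omega_js)H(s)\,ds\leq\frac{96}{m^2}\int\Fej_m(\omega_js)^2H(s)\,ds=\frac{96}{m^2}.
\]

For $j=0$, \eqref{eq:phase} gives $\int s^2k\leq C/m_0^2$. By Jensen's inequality, (K1) holds with $m_0=\lceil C\delta^{-2}\rceil$. Then $\int e^{-\kappa s}k\leq1+C\delta$, which gives (K3). Condition (K4) holds because $k$ is a probability density.

For (K2), put $Y(s)=e^{\Omega s}-I$. Since $k$ is even, on the $j$-th invariant plane of $\Omega$ we have $\int kY=-\epsilon_jI$ and $\int kY^\top Y=2\epsilon_jI$. By the Cauchy--Schwarz inequality,
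\[
\Big\|\int k\,(Y^\top W+WY+Y^\top WY)\Big\|\leq4\max_{j\geq1}\epsilon_j\,\|W\|.
\]
Thus (K2) holds with $m_j=\lceil20\delta^{-1/2}\rceil$ for $j\geq1$. The number of frequencies is at most $\prod_j4m_j\leq(C/\delta)^{2+n/4}$.

(ii) Let $b$ and $L$ be positive integers. Let $\mathcal{D}$ be the set of differences $\omega-\omega'$, where $\ii\omega$ and $\ii\omega'$ are eigenvalues of $\Omega$. Put
\[
\mathcal{P}=\{\lfloor\ell/b\rfloor,\lceil\ell/b\rceil:\ell\in\mathcal{D}\}.
\]
This set is symmetric, contains $0$, and has at most $2n^2$ elements. Let $w_p=1$ for $p\in\mathcal{P}$, and $w_p=\max\{0,1-|p|/L\}$ for all other integers $p$. Define
\[
k(s)=\frac1{2\pi}\Fej_b(s)\sum_pw_pe^{\ii pbs}.
\]
Then $\hat k(\ell)$ is the piecewise linear interpolant of $(w_p)$ evaluated at $\ell/b$. Hence $0\leq\hat k\leq1$, and $\hat k=1$ on $\mathcal{D}$. This gives $\int k=1$ and (K4). Diagonalizing $\Omega$ shows that (K2) holds with zero error.

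Since $\Fej_b(s)\Fej_L(bs)=\Fej_{bL}(s)$, we can write
\begin{equation}\label{eq:split}
2\pi k(s)=\Fej_{bL}(s)+\Fej_b(s)\varrho(bs),\qquad\varrho(\theta)=\sum_{p\in\mathcal{P}}\min\{1,|p|/L\}e^{\ii p\theta}.
\end{equation}
Parseval's identity gives $\|\varrho\|_1\leq Cn$. On $[-\pi,\pi]$ we have $\Fej_m(s)\leq Cm(1+m|s|)^{-2}$. Summing over the periods of $\varrho$, for $a\in\{0,1/2\}$,
\[
\int\Fej_b(s)|\varrho(bs)|\,|s|^ads\leq Cb^{-a}\int_{\mathbb{R}}(1+|\theta|)^{a-2}|\varrho(\theta)|\,d\theta\leq Cnb^{-a}.
\]
The first term in \eqref{eq:split} obeys the same bound. Thus $\|k\|_1\leq Cn$, and (K1) holds with $b=\lceil Cn^2/\delta^2\rceil$.

In (K3), the first term of \eqref{eq:split} contributes at most $1+Cb^{-1/2}$. For the second, note that $\|\Fej_b\|_\infty=b$, and that $\|\Fej_b'\|_1\leq2\pi b$ by Bernstein's inequality in $L^1$ \cite{Zyg}. Integration by parts gives
\[
\Big|\int_Ie^{-\kappa s}\Fej_b(s)e^{\ii pbs}ds\Big|\leq\frac C{|p|},\qquad p\neq0.
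\]
The second term therefore contributes at most $Cn^2/L$, and (K3) holds with $L=\lceil Cn^2\rceil$ for a large enough $C$. The number of frequencies is at most $2b(2L+2n^2)\leq Cn^4/\delta^2$. $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:fit}}: Let $S$ and $R_z$ be as in Lemma~\ref{lem:riesz}, and put
\[
h(t)=a_0e^{-t}\big(1-S(t)/M\big),
\]
where $a_0$ makes $\int_0^\infty h=1$. Since $\int_0^\infty e^{-t}S=d^{-1/2}\sum_j(1+\omega_j^2)^{-1}\in(0,1/2)$, we have $1\leq a_0\leq2$. Thus $h$ is a signed model of order $2d+1$.

Write $h_\pm$ for the positive and negative parts of $h$. The inequality $\max\{x,0\}\leq e^{x-1}$ with $x=M(S-M)$, and Lemma~\ref{lem:riesz}(ii), give $\int_0^1\max\{S/M-1,0\}\leq e^{-1-M^2/2}$. By periodicity,
\[
\|h_-\|_1\leq\frac2{e-1}e^{-M^2/2}.
\]
The density $h_+/\|h_+\|_1$ is within $2\|h_-\|_1<3e^{-M^2/2}$ of $h$. Finite Erlang mixtures are $L^1$-dense among densities on $[0,\infty)$, so a suitable PH density $f$ exists.

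Now let $g$ satisfy the hypotheses and the order condition in \eqref{eq:fit}. The function $\psi=e^t(g-h)/a_0$ has order $N'=N+2d+1$. Put $\delta=\int_0^1|\psi|$, so that $\delta\leq e\int_0^1|g-h|$. Consider the polynomial
\[
\Phi(z)=\int_0^1\Delta(t)\psi(t)R_z(t)\,dt.
\]
We show that $\Phi$ is large at a real point, nearly of degree $m$, and small on an imaginary segment.

First, $R_{4M}\geq0$ because $4M\leq\sqrt d$. For any continuous function $H$ of period $1/2$, we have $\int_0^1\Delta H=\frac14\int_0^1H$. Since $g\geq0$ on $[0,1]$, Lemma~\ref{lem:riesz}(i) gives
\begin{equation}\label{eq:large}
\Phi(4M)\geq-\frac14\int_0^1(1-S/M)R_{4M}\,dt=\frac14.
\end{equation}

Second, let $\Phi_m$ be the part of $\Phi$ of degree at most $m$. The frequencies of $R_z$ are distinct integer multiples of $2\pi$. By Lemmas~\ref{lem:hankel}(ii) and~\ref{lem:riesz}(i),
\begin{equation}\label{eq:tail}
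|\Phi(z)-\Phi_m(z)|\leq N'\delta\Big(\frac{2M}{\sqrt d}\Big)^{m+1}\leq\delta\qquad\text{for }|z|\leq4M.
\end{equation}

Third, for real $y$ we have $|R_{\ii y}|\leq(1+y^2/d)^{d/2}\leq e^{y^2/2}$. This use of imaginary Riesz products goes back to Salem and Zygmund \cite{Zyg}. Since $\sqrt m\leq4M$, \eqref{eq:tail} gives
\[
|\Phi_m(\ii y)|\leq2\delta e^{m/2}\qquad\text{for }|y|\leq\sqrt m.
\]

Bernstein's lemma \cite{Ran} states that a complex polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\zeta+\sqrt{\zeta^2-1}|^m$ at $\zeta\in\mathbb{C}$, with the branch of modulus at least one. Apply it to $\zeta\mapsto\Phi_m(\ii\sqrt m\,\zeta)$ at $\zeta=-4\ii M/\sqrt m$, where $|\zeta|\geq1$. Since $4(1+\sqrt2)\sqrt e<16$, we obtain
\[
|\Phi_m(4M)|\leq2\delta\,(16M/\sqrt m)^m.
\]
Together with \eqref{eq:large} and \eqref{eq:tail}, this gives $1/4\leq3\delta(16M/\sqrt m)^m$. As $12e<33$, the conclusion of \eqref{eq:fit} follows. $\hfill\blacksquare$

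\end{document}
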